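# Continuity in Time Breaks the Unfolding Barrier for Nondegenerate Functional-Edged Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A functional-edged network has $m$ nodes, a fixed number of communities, and a curve on every edge. We observe noisy values at uniformly random edges and times. The times lie in $N$ intervals of total length $L$, measured on the scale at which the curves vary. Polynomial-time guarantees for the corresponding $m\times m\times L$ tensor require about $m\sqrt L$ observations. We show that $m\sqrt N+L$ observations suffice, up to logarithmic factors, to reach the minimax rate within logarithmic factors in polynomial time. We assume bounded memberships, smooth and nowhere flat curves, and sub-Gaussian noise of known variance. We also assume either an invertibility condition on the core, which holds generically, or finitely many membership types with Gaussian noise. On a single interval, such networks therefore have no polynomial gap between statistical and computational sample sizes. Under the noisy XOR conjecture, the term $m\sqrt N$ is necessary, and the barrier $m\sqrt L$ returns if flat curves are allowed. Finally, we give a network that our algorithm solves although polynomials of degree nearly $\sqrt m$ provably fail.

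## I. INTRODUCTION

Passenger flow between two stations and traffic between two devices are curves attached to pairs of nodes. Such curves are usually recorded at a few times, which differ from pair to pair. Xu and Zhang [1] introduced the functional-edged network (FEN) model for these data. It writes the adjacency matrix at time $t$ as $\Phi C(t)\Phi^\top$, where $\Phi$ holds the community memberships and $C(t)$ is a smooth core.

The premise of [1] is that an edge is better treated as a function than as a series of snapshots. Its error bounds concern a global minimizer of a nonconvex criterion, and its convergence theorem concerns stationarity. This leaves open how many observations an efficient algorithm needs, and what it gains from the functional structure.

One gain is familiar: smoothing merges nearby times. We account for it by measuring time on the scale at which the curves vary. A record of length $L$ then holds about $L$ different snapshots, and the model has about $m+L$ degrees of freedom. If the communities show only through fluctuations, averaging over time erases them. Spectral methods based on unfolding the tensor then need about $m\sqrt L$ observations, and for unordered snapshots this barrier is believed to hold for all efficient algorithms [5]–[9].

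This paper proves that there is a second gain, which is computational. For nondegenerate networks, **the barrier depends on the number of connected pieces of the time domain rather than on its length.** The results hold for a fixed number of communities, uniform sampling and known noise variance.

1. With $N$ pieces, a polynomial-time estimator is minimax optimal up to logarithms from $\tilde O(m\sqrt N+L)$ observations (Theorem 1). The curves must be smooth and nowhere flat, and either the core is generic in an explicit sense or the memberships take finitely many values and the noise is Gaussian. When $N=1$ and $L=m$, the requirement drops from $m^{3/2}$ to $\tilde O(m)$, at any constant noise level.
2. The term $L$ is statistically necessary. Under the noisy XOR conjecture, so is $m\sqrt N$ for efficient algorithms, and smoothness alone does not remove the barrier $m\sqrt L$ (Theorem 2).
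3. Low-degree polynomials miss this gain. In an explicit example covered by Theorem 1, degree $D$ requires at least $m\sqrt L/(20D)$ observations (Theorem 3).

The mechanism is as follows. Nonlinear statistics of the responses reveal, at each time, a short list containing the values of a few edge curves. The list does not say which value belongs to which curve. For unordered snapshots, resolving this ambiguity is a noisy parity problem. For smooth curves that never stay tangent, it can be resolved by following each curve through time. The recovered curves then serve as weights that turn the tensor problem into a matrix problem.

Section II reviews related work. Section III gives the model and the main theorems, and Section IV describes the algorithm. Section V treats two examples, and Section VI concludes. All proofs are in the Appendix.

## II. LITERATURE REVIEW

### A. Functional Network Analysis

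Besides [1], smooth tensor modes are studied in the functional tensor SVD of Han, Shi and Zhang [2], in the kernel-based network model of Tang et al. [3], and in the locally weighted convex estimator of Huang et al. [4]. These works use smoothness to regularize estimates and to share information between nearby times. To our knowledge, no earlier work uses it to pass the unfolding barrier for the smoothed tensor.

### B. Tensor Completion and Its Computational Barrier

Barak and Moitra [5] linked noisy tensor completion to random XOR formulas. Spectral methods [6], [7] succeed at the unfolding threshold. For multilayer block models, Lei and Lin [8] reach the analogous threshold, and Lei, Zhang and Zhu [9] give low-degree evidence that it cannot be improved. Our Step 3 is a debiased spectral method of this kind.

Yu and Xi [10] and Li and Ng [11] obtain nearly linear sample sizes when side information about the factors is supplied. Our algorithm builds such information from the observations themselves.

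### C. Sign Retrieval and Low-Degree Polynomials

Recovering a real function from its magnitude is a phase retrieval problem. Our tracking step extends the pigeonhole argument of Balan, Casazza and Edidin [12] and the local recovery and stitching of Chen et al. [13] from a pair of signs to a list of curves. The moment comparison in Step 1 is standard for Gaussian mixtures; see Wu and Yang [14].

Low-degree polynomials are widely used to predict the hardness of estimation [15], and failures of such predictions are known [16]–[18]. Theorem 3 exhibits a failure caused by continuity, in a regression model with Gaussian noise. Its proof counts even covers, as in [19].

## III. FEN MODEL

### A. Notation

We write $[m]=\{1,\dots,m\}$ and use $e_i$ for coordinate vectors. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

The time domain $\mathcal T$ consists of $N$ disjoint *sessions*, such as days. Each is a copy of $[0,T]$ for a positive integer $T$, and $L=NT$. Derivatives are taken within sessions, and $\mathbb E_t$ is the uniform average over $\mathcal T$. The loss is
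$$\|\hat X-X\|_2^2=m^{-2}\,\mathbb E_t\|\hat X(t)-X(t)\|_F^2 .$$

The integers $s\ge1$, $q\ge2$ and $p>r\ge0$ are fixed. A parameter $\omega\ge2$, which may grow, controls all sizes and margins. Put
$$\theta=\frac p{p-r},\qquad \Lambda=\omega\log n,\qquad d=\frac{s(s+1)}2 .$$
Constants $c$ depend only on $(s,q,p,r)$, and exponents $A$ depend only on $(s,q)$. Both may change between occurrences. We write $x\lesssim y$ for $x\le c\Lambda^Ay$.

### B. Model Formulation

The edge curves are
$$X_{ij}(t)=\phi_i^\top C(t)\phi_j,\qquad \Phi^\top\Phi=mI_s, \tag{1}$$
where $\phi_i^\top$ is row $i$ of $\Phi\in\mathbb R^{m\times s}$ and $C(t)\in\mathbb R^{s\times s}$ need not be symmetric. Up to scaling, the model of [1] takes $C(t)=\sum_{k\le K}B_kg_k(t)$, with a separate core tensor for each session. We do not need to know the basis $g_k$.

We observe $n$ independent copies of $(i,j,t,Y)$. The triple $(i,j,t)$ is uniform on $[m]^2\times\mathcal T$, so pairs with $i=j$ are included, and
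$$Y=X_{ij}(t)+E. \tag{2}$$
Given $(i,j,t)$, the noise has mean zero and known variance $\sigma^2$, and $\Pr(|E|>\omega u)\le2e^{-u^2}$ for all $u>0$. Its law may otherwise depend on $(i,j,t)$. Almost surely, no two observations share a time.

### C. Model Inference

**Assumption 1.** Every $\|\phi_i\|\le\omega$. The core has $p$ continuous derivatives, with $\|C^{(k)}(t)\|_F\le\omega$ for $0\le k\le p$. Moreover, $\mathbb E_t(CC^\top+C^\top C)\succeq\omega^{-1}I_s$.

The last condition says that every community is active. The time average of $C$ may be zero.

**Assumption 2 (nowhere flat).** For every matrix $V$, the function $f(t)=\langle V,C(t)\rangle$ satisfies
$$\max_{0\le k\le r}|f^{(k)}(t)|\ge\omega^{-1}\sup|f|$$
at every $t$, where the supremum is over the session containing $t$.

Curves may vanish, cross and touch, but only to bounded order. The basis $\sin(k\pi t)$, $k\le K$, simulated in [1] satisfies this with $r=2K-1$, because its span solves a linear differential equation of order $2K$.

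For the last assumption, consider the operator $Q\mapsto m^{-1}\sum_i(\phi_i^\top Q\phi_i)\phi_i\phi_i^\top$ on symmetric matrices. Let $Q_1,\dots,Q_d$ be an orthonormal eigenbasis, in decreasing order of eigenvalue. Define $d\times d$ matrices by
$$S_{uv}(t)=\operatorname{tr}\big(Q_uC(t)Q_vC(t)^\top\big),\qquad S=\mathbb E_tS(t).$$

**Assumption 3.** At least one of the following holds.

- (i) Every leading principal submatrix of $S$ has smallest singular value at least $1/\omega$.
- (ii) The rows of $\Phi$ take at most $q$ values, each shared by at least $m/\omega$ nodes, and the noise is $N(0,\sigma^2)$.

Case (i) is automatic for $s=1$, after doubling $\omega$. Section V shows that it holds for any given $\Phi$ after a small random perturbation of the core. Case (ii) covers block models, including overlapping and signed memberships, with no further condition on the core.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and*
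$$n\ge c\,\Lambda^{A\theta}\,(m\sqrt N+L). \tag{3}$$
*Then Algorithm 1 runs in time polynomial in $n$. With probability at least $1-1/n$, its output satisfies*
$$\|\hat X-X\|_2^2\lesssim\frac mn+\Big(\frac Ln\Big)^{\frac{2p}{2p+1}},\qquad \min_{O^\top O=I}\frac{\|\hat\Phi-\Phi O\|_F^2}m\lesssim\frac mn .$$
*The first bound also holds in expectation.*

For fixed $\omega$, all hidden factors are powers of $\log n$. The number of sessions affects the threshold (3) but not the rate.

The computational lower bounds use a standard hardness hypothesis; see [20], [21].

**Conjecture 1 (noisy XOR).** Fix $k\ge3$ and $\varepsilon>0$, and let $\xi$ be uniform on $\{\pm1\}^v$. A sample consists of a uniform tuple $(l_1,\dots,l_k)\in[v]^k$ and the label $\xi_{l_1}\cdots\xi_{l_k}$, flipped with probability $1/4$. No polynomial-time test distinguishes $v^{k/2-\varepsilon}$ such samples from samples with independent uniform labels, with error tending to zero.

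**Theorem 2.** *Let $m\ge2s$, and let $\omega$ be a sufficiently large constant. Let $\mathcal F$ be the class of models (1)–(2) satisfying Assumptions 1, 2 and 3(i).*

*(a) With $N(0,1)$ noise, every estimator has worst-case expected loss over $\mathcal F$ at least*
$$c^{-1}\min\big\{1,\ m/n+(L/n)^{2p/(2p+1)}\big\}.$$

*(b) Assume Conjecture 1. Fix integers $a,b\ge1$ and $\varepsilon>0$. Let $m=v^a$ and $N=v^b$, with $T$ polynomially bounded and $v\to\infty$. If $n\le(m\sqrt N)^{1-\varepsilon}$, no polynomial-time estimator has expected loss tending to zero uniformly over $\mathcal F$.*

*(c) If Assumption 2 is removed from $\mathcal F$, the conclusion of (b) holds for $m=v^a$, $N=1$, $L=v^b$ and $n\le(m\sqrt L)^{1-\varepsilon}$.*

Here a polynomial-time estimator must also be evaluable in polynomial time. Parts (b) and (c) use the non-Gaussian noise that (2) allows. Under Conjecture 1, the two theorems identify $m\sqrt N+L$ as the polynomial-time sample complexity of $\mathcal F$, at the level of exponents.

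## IV. ESTIMATION ALGORITHM

### A. Overview

The algorithm is given $s,q,p,r,\omega,\sigma$ and the case of Assumption 3 that applies. It clips the responses at $\pm2\omega^3\log n$ and splits the sample into eight equal batches. The symbol $\mathbb P_n$ denotes an average over a batch not used in earlier stages.

There are two small tuning parameters, $h$ and $\beta$, which are chosen in Appendix F. The number $1/h$ is an integer, at least 2. Each session carries a grid of spacing $h/(q^2p)$.

> **Algorithm 1.**
>
> 1. Compute lists of candidate curve values at all grid points.
> 2. Join the lists into tracks within each session.
> 3. Estimate $\Phi$, using the tracks as features and $J=N$.
> 4. Estimate $C$ by piecewise polynomial regression.
> 5. Repeat Steps 3 and 4 with $J=1$. The features are now the entries of $\hat C$, clipped to $[-\omega,\omega]$.
>
> Output $\hat\Phi$ and $\hat X=\hat\Phi\hat C\hat\Phi^\top$, with entries of $\hat X$ clipped to $[-\omega^3,\omega^3]$.

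In the lemmas below, Assumptions 1–3 and condition (3) are in force. "With high probability" means with probability at least $1-cn^{-3}$.

### B. The Four Steps

*1) Lists.* For a grid point $\tau$, fix an interval $I_\tau\ni\tau$ of length $\beta$ in the same session. The *local average* of a statistic $W$ is $\mathbb P_n[(L/\beta)W\,1\{t\in I_\tau\}]$.

In case (i), let $\hat P$ project onto the top $d$ left singular vectors of $\mathbb P_n[m(Y^2-\sigma^2)e_ie_j^\top]$, with $\hat P=I$ if $m<d$. Draw $\lceil\Lambda^4\rceil$ uniform *anchor* nodes. For an anchor $a$, put
$$\kappa_a(i)=m\hat P_{ai}\,1\{|m\hat P_{ai}|\le1/\beta\}.$$
For anchors $a,b$, let $\hat Z_{ab}(\tau)$ be the local average of $\kappa_a(i)\kappa_b(j)(Y^2-\sigma^2)$. This pair of anchors gives the family of lists $\{\pm\sqrt{\max(\hat Z_{ab}(\tau),0)}\}$, indexed by $\tau$.

In case (ii), compute the local averages of the Hermite polynomials $\sigma^k\mathrm{He}_k(Y/\sigma)$ for $0\le k\le2q^2$. Search over measures with at most $q^2$ atoms in $\beta\mathbb Z\cap[-\omega^3,\omega^3]$ and weights in $\beta\mathbb Z\cap[1/(2\omega^2),1]$. Choose one whose moments have the smallest maximal deviation from these averages. Its atoms form the list at $\tau$, giving a single family.

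Call a family *$\epsilon$-accurate* for curves $f_1,f_2,\dots$ if each of its lists is within Hausdorff distance $\epsilon$ of $\{f_1(\tau),f_2(\tau),\dots\}$.

**Lemma 1.** *Let $\beta\le1/(2\omega^2)$, $1/h\le n$ and $n\ge(m+L)\beta^{-7}$. With high probability, there are a multiset $\mathcal A$ of $\lesssim1$ nodes and vectors $\chi_a$ with the following properties.*

- *$\|\chi_a\|\le\omega$ and $\sum_{a\in\mathcal A}\chi_a\phi_a^\top=I_s$.*
- *For all $a,b\in\mathcal A$, some family is $c\Lambda^A\beta^{1/(2q^2)}$-accurate for a set of at most $q^2$ curves of the form $\pm X_{ij}$ that includes $X_{ab}$.*

*2) Tracks.* Put $\epsilon=\omega^3h^p$, and cover each session by the windows $W_k=[kh,(k+2)h]$. Treat each family separately.

On a window, form all polynomials of degree less than $p$ that take list values at its first $p$ grid points. Retain those within $c_1\epsilon$ of the list at every grid point of the window. The constant $c_1$ is specified in Appendix C.

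Start one track from each polynomial retained on $W_0$. Extend it window by window, choosing the retained polynomial closest to the current one in maximum distance over the grid points of the overlap. On $[kh,(k+1)h)$ the track equals its polynomial on $W_k$, and the last polynomial is used to the end of the session. Clip tracks to $[-\omega^3,\omega^3]$, and discard any that cannot be extended.

**Lemma 2.** *Suppose a family is $\epsilon$-accurate for at most $q^2$ curves $f_u$ of the form $\pm X_{ij}$. Then, for every $u$ and every session, some track is within $c\,\omega^4h^{p-r}$ of $f_u$ throughout that session.*

The error does not grow with the length of the session. Number the tracks arbitrarily within each session, padding with zeros. This gives $\lesssim1$ features $w_u$ on $\mathcal T$. Their numbering need not agree between sessions, which is the source of the factor $\sqrt N$.

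*3) Memberships.* Divide $\mathcal T$ into $J$ parts: the sessions if $J=N$, or all of $\mathcal T$ if $J=1$. Let $\nu$ be the part containing $t$. For a statistic $U$, define the $m\times mJ$ matrix
$$\hat M(U)=\mathbb P_n\big[m\sqrt J\,U\,e_ie_{(j,\nu)}^\top\big]. \tag{4}$$
Using two batches, form $\sum_u\hat M_1(Yw_u)\hat M_2(Yw_u)^\top$. Add the same sum with $i$ and $j$ exchanged in (4), and call the result $\hat H$. Take its top $s$ left singular vectors and multiply them by $\sqrt m$. Projecting each row onto the ball of radius $\omega$ gives $\hat\Phi$.

**Lemma 3.** *Take $\lesssim1$ features, bounded by $\omega^3$ and independent of these two batches. Suppose there are matrices $D_{\nu u}$ of norm $\lesssim1$ such that the function $\tilde C(t)=\sum_uD_{\nu u}w_u(t)$ satisfies*
$$\big(\mathbb E_t\|C-\tilde C\|_F^2\big)^{1/2}\le1/(4\omega^2). \tag{5}$$
*Then, with high probability, some orthogonal $O$ satisfies*
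$$\varrho:=\|\hat\Phi-\Phi O\|_F/\sqrt m\lesssim\sqrt{m/n}+m\sqrt J/n .$$

*4) Core.* Use bins of length $\Delta=1/\lceil(n/L)^{1/(2p+1)}\rceil$. Let $\{\zeta\}$ be the Legendre basis of piecewise polynomials of degree less than $p$, orthonormal under $\mathbb E_t$. Set
$$\hat C=\sum_\zeta\mathbb P_n\big[Y\zeta(t)\hat\phi_i\hat\phi_j^\top\big]\,\zeta .$$

**Lemma 4.** *With high probability, both $(\mathbb E_t\|\hat C-O^\top CO\|_F^2)^{1/2}$ and $\|\hat\Phi\hat C\hat\Phi^\top-X\|_2$ are $\lesssim\varrho+(L/n)^{p/(2p+1)}$.*

## V. EXAMPLES

### A. Generic Networks

The assumptions are typical for the model of [1], even when the memberships are chosen adversarially in advance.

**Corollary 1.** *Fix $K\ge1$, $\eta>0$ and $\varepsilon\in(0,1)$. Let $\Phi$ be any matrix as in (1) with uniformly bounded rows, and let the noise have a bounded tail parameter. Take $C(t)=\sum_{k\le K}B_kg_k(t)$, where:*

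- *$B$ is any bounded tensor plus independent $N(0,\eta^2)$ entries;*
- *in all sessions, the $g_k$ are independent copies of a fixed centered stationary Gaussian process of unit variance, whose spectral density has finite moments of all orders.*

*Suppose $n_0=m\sqrt N+L\to\infty$ and $n\ge n_0^{1+\varepsilon}$. Then Algorithm 1, with suitable $p,r,\omega$, has loss at most $n^{\varepsilon/4}(m+L)/n=o(1)$ with probability tending to one.*

### B. A Network That Defeats Low-Degree Polynomials

Take $s=N=1$ and $N(0,1)$ noise. Let $x\in\{\pm1\}^m$ and $z\in\{\pm1\}^{L+1}$ be independent and uniform. Fix an infinitely differentiable function $\rho$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\rho'>0$ in between. For $t\in[l,l+1]$, set
$$X_{ij}(t)=x_ix_j\big[z_l(1-\rho(t-l))+z_{l+1}\rho(t-l)\big]. \tag{6}$$
The *design* is the collection of sampled triples $(i,j,t)$.

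**Theorem 3.** *In model (6), let $D\ge1$ and $n\le m\sqrt L/(20D)$. With probability at least $1-1/m$ over the design, every set of at most $D$ responses is independent of $x_1x_2$ given the design. On this event, every polynomial of degree at most $D$ in the responses is uncorrelated with $x_1x_2$, even if its coefficients depend arbitrarily on the design.*

*In contrast, there is a constant $A'$ such that, for $n\ge(m+L)\log^{A'}(m+L)$, Algorithm 1 recovers $x_1x_2$ with probability tending to one as $m+L\to\infty$.*

With $L=m$ and $n=\tilde O(m)$, the algorithm succeeds while all polynomials of degree up to $\sqrt m/\operatorname{polylog}m$ fail. The reason is that a track combines information along the entire record. This is an estimation statement, and it does not address low-degree conjectures that require full permutation symmetry.

## VI. CONCLUSION

For nondegenerate functional-edged networks, continuity lowers the polynomial-time sample size from about $m\sqrt L$ to about $m\sqrt N+L$. This gives a precise sense in which functional edges are more useful than unordered snapshots.

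Several cases remain open. We do not know whether Assumption 3 can be removed. A core that rotates uniformly in the plane, with memberships spread around a circle, satisfies neither of its cases. Bernoulli edges, nonuniform designs and a growing number of communities are also outside our results. The logarithmic exponents have not been optimized.

## APPENDIX

### A. Preliminaries

By enlarging the constants in (3), we may assume that $n$ is large and exceeds $m\sqrt N$, $L$ and $\Lambda^8$. Assumption 1 gives $|X_{ij}^{(k)}|\le\omega^3$ for $k\le p$.

Clipping alters a response only if $|E|>\omega\log n$. For each fixed $k$, it therefore changes the conditional mean of $Y^k$ by at most $cn^{-100}$. This is absorbed in every bound below, so we omit it and use $|Y|\lesssim1$.

We use the matrix Bernstein inequality [22] in the following form. Let $Z_1,\dots,Z_k$ be independent copies of a random matrix $Z$ with dimensions at most $n^2$. Suppose that $\|Z\|\le b$ and $\|\mathbb EZZ^\top\|,\|\mathbb EZ^\top Z\|\le v$. Then, with probability at least $1-n^{-20}$,
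$$\Big\|\frac1k\sum_lZ_l-\mathbb EZ\Big\|\le c\Big(\sqrt{\frac{v\log n}k}+\frac{b\log n}k\Big). \tag{7}$$

If $H$ has rank at most $k$ and $P$ projects onto the top $k$ left singular vectors of $\hat H$, Weyl's inequality gives
$$\|(I-P)H\|\le\sigma_{k+1}(\hat H)+\|\hat H-H\|\le2\|\hat H-H\|. \tag{8}$$

**Lemma 5.** *Let $|U|\lesssim1$, and let $M$ be the expectation of the matrix $\hat M$ in (4). With probability at least $1-cn^{-10}$,*
$$\|\hat M_1\hat M_2^\top-MM^\top\|\lesssim\sqrt{m/n}+m\sqrt J/n,$$
*and $\|\hat M-M\|\lesssim\sqrt{m/n}$ if $J=1$.*

*Proof.* Fix a matrix $F$ with $mJ$ columns $F_l$, and let $Z=m\sqrt J\,Ue_iF_{(j,\nu)}^\top$. Since $i$ and $(j,\nu)$ are independent and uniform,
$$\|\mathbb EZZ^\top\|\lesssim\|F\|_F^2,\qquad\|\mathbb EZ^\top Z\|\lesssim m\|F\|^2 .$$
By (7),
$$\|(\hat M-M)F^\top\|\lesssim\frac{\|F\|_F+\sqrt m\|F\|}{\sqrt n}+\frac{m\sqrt J}n\max_l\|F_l\|. \tag{9}$$
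Taking $F=I$ proves the claim for $J=1$. Since $\|M\|_F\lesssim1$ and $n\ge m\sqrt J$, it also gives $\|\hat M_2\|\lesssim1+\sqrt{mJ/n}$ in general.

By (7) and a union bound, each column of $\hat M_2$ receives $\lesssim1+n/(mJ)$ observations, and each entry receives $\lesssim1+n/(m^2J)$. Hence its columns have norm $\lesssim1$, and $\|\hat M_2\|_F^2\lesssim1+m^2J/n$. Now write
$$\hat M_1\hat M_2^\top-MM^\top=(\hat M_1-M)\hat M_2^\top+M(\hat M_2-M)^\top .$$
Apply (9) to the first term with $F=\hat M_2$, conditionally on $\hat M_2$, and to the transpose of the second with $F=M$. ∎

### B. Proof of Lemma 1

Suppose $|W|\lesssim\beta^{-2}$. By (7), a local average of $W$ differs from its mean by $\lesssim\beta^{-2}\sqrt{L/(\beta n)}\le\beta$. A union bound makes this hold for all grid points and all statistics used.

*Case (i).* Let $\psi_i\in\mathbb R^d$ be the coordinates of $\phi_i\phi_i^\top$ in the basis $Q_u$, and let $\Psi$ have rows $\psi_i^\top$. Then
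$$X_{ij}(t)^2=\psi_i^\top S(t)\psi_j,\qquad\|\psi_i\|\le\omega^2,\qquad\|S(t)\|\le\omega^2 .$$
By the choice of basis, $\Psi=\sqrt m\,R\Sigma$. Here $\Sigma$ is diagonal with nonincreasing nonnegative entries, and the columns of $R$ are orthonormal, except for zero columns where $\Sigma$ vanishes.

The matrix defining $\hat P$ has mean $M=R\Sigma S\Sigma R^\top$. Lemma 5 and (8) give $\|(I-\hat P)M\|\lesssim\sqrt{m/n}\le\beta^2$.

Let $k$ be the number of diagonal entries of $\Sigma$ that are at least $\beta$. Use subscripts 1 and 2 for the first $k$ indices and the rest. If $k\ge1$, then
$$MR_1\Sigma_1^{-1}=R_1\Sigma_1S_{11}+R_2\Sigma_2S_{21}.$$
We have $\|\Sigma_1^{-1}\|\le1/\beta$ and $\|\Sigma_2\|\le\beta$, and Assumption 3(i) gives $\|S_{11}^{-1}\|\le\omega$. Thus $\|(I-\hat P)R_1\Sigma_1\|\lesssim\beta$. The remaining block $R_2\Sigma_2$ has norm at most $\beta$, so for every value of $k$,
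$$\frac1m\sum_a\delta_a^2\lesssim\beta^2,\qquad\text{where }\delta_a=\Big\|\psi_a-\sum_i\hat P_{ai}\psi_i\Big\| .$$

Call a node $a$ *good* if each of $\delta_a^2$ and $m\hat P_{aa}$ is at most $16\omega^2$ times its average over nodes. The average of $m\hat P_{aa}$ is at most $d$. Good nodes therefore have $\delta_a\lesssim\beta$ and $m\hat P_{aa}\lesssim1$.

By Markov's inequality, at most a fraction $1/(8\omega^2)$ of the nodes are not good. Hence $m^{-1}\sum_{a\text{ good}}\phi_a\phi_a^\top\succeq\frac78I$. Let $\mathcal A$ be the good anchors. By (7), with high probability,
$$\Gamma_0=\sum_{a\in\mathcal A}\phi_a\phi_a^\top\succeq I .$$
Take $\chi_a=\Gamma_0^{-1}\phi_a$.

For good $a$, put $\tilde\psi_a=m^{-1}\sum_i\kappa_a(i)\psi_i$. Since $m^{-1}\sum_i(m\hat P_{ai})^2=m\hat P_{aa}$, truncation costs little:
$$\|\tilde\psi_a-\psi_a\|\le\delta_a+\omega^2\beta\,m\hat P_{aa}\lesssim\beta .$$
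The statistic defining $\hat Z_{ab}$ has conditional mean $\tilde\psi_a^\top S(t)\tilde\psi_b$ given $t$. This is within $\lesssim\beta$ of $X_{ab}(t)^2$, which has Lipschitz constant $\lesssim1$. Therefore $|\hat Z_{ab}(\tau)-X_{ab}(\tau)^2|\lesssim\beta$. Taking square roots shows that the family is $c\Lambda^A\sqrt\beta$-accurate for $\{X_{ab},-X_{ab}\}$.

*Case (ii).* Let $\mathcal A$ contain one node of each type, and let $\pi_a$ be the frequency of that type. Take $\chi_a=\pi_a\phi_a$. The first property follows from (1).

Under Gaussian noise, $\sigma^k\mathrm{He}_k(Y/\sigma)$ has conditional mean $X_{ij}(t)^k$. The local averages are thus within $\lesssim\beta$ of the moments of
$$\mu=\sum_{a,b\in\mathcal A}\pi_a\pi_b\,\delta_{X_{ab}(\tau)} .$$
Rounding the atoms and weights of $\mu$ toward zero gives a candidate whose moments are also within $\lesssim\beta$. So the selected measure $\hat\mu$ matches the moments of $\mu$ through order $2q^2$, to within $\lesssim\beta$.

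Let $y_1,\dots,y_k$ be the atoms of either measure. The polynomial $\prod_u(y-y_u)^2$ has coefficients $\lesssim1$ and integrates to zero under that measure. Its integral under the other measure is therefore $\lesssim\beta$. All weights are at least $1/(2\omega^2)$, so each atom of the other measure lies within $\lesssim\beta^{1/(2q^2)}$ of some $y_u$. ∎

### C. Proof of Lemma 2

On a window, each $f_u$ is within $c\epsilon$ of a Taylor polynomial of degree less than $p$. Grid points are separated by a fixed fraction of the window length. Lagrange interpolation therefore gives a constant $c_0$ with the following property, for polynomials $P$ of degree less than $p$:
$$|P-f_u|\le\lambda\epsilon\text{ at }p\text{ grid points of }W_k\ \Longrightarrow\ |P-f_u|\le c_0(\lambda+1)\epsilon\text{ on }W_k. \tag{10}$$
Set $c_1=2c_0+1$.

*Every curve has a retained polynomial.* Interpolate the list values nearest to $f_u$ at the first $p$ grid points. By (10), the result is within $2c_0\epsilon$ of $f_u$ on the window, so it is retained.

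*Every retained polynomial follows a curve.* At each of the $2q^2p+1$ grid points, a retained $P$ is within $(c_1+1)\epsilon$ of some $f_u$. There are at most $q^2$ curves, so the same $u$ occurs at $p$ points. By (10), $P$ is within $c\epsilon$ of that $f_u$ on the whole window. Label $P$ by any such $u$.

*Consecutive labels are globally close.* Suppose a track passes from $P$, with label $u$, to $P'$, with label $v$. The next window has a retained polynomial following $f_u$, so the chosen $P'$ is within $c\epsilon$ of $P$ at the grid points of the overlap. Interpolation extends this bound to the whole overlap. Hence $f=f_u-f_v$ satisfies $|f|\le c\epsilon$ on an interval of length $h$.

Since $|f^{(p)}|\le2\omega^3$, the Taylor polynomial of $f$ of degree $p-1$ at the left endpoint is also bounded by $c\epsilon$ on that interval. Equivalence of norms on polynomials gives $|f^{(k)}|\le c\epsilon h^{-k}$ at that endpoint for $k<p$. Assumption 2 now yields, over the entire session,
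$$\sup|f_u-f_v|\le c\,\omega\epsilon h^{-r}=c\,\omega^4h^{p-r}. \tag{11}$$

Join two labels when they satisfy (11). All labels on a track lie in one component of this graph, which has at most $q^2$ vertices. Each of their curves is therefore within $q^2$ times the bound (11) of the initial curve, however long the track is. Starting from the polynomial on $W_0$ that follows $f_u$ proves the lemma. ∎

### D. Proof of Lemma 3

Let $\bar C_{\nu u}$ be the average of $C(t)w_u(t)$ over part $\nu$. Using $\Phi^\top\Phi=mI$, the mean of $\hat H$ is
$$H=\frac1m\Phi\Gamma\Phi^\top,\qquad\Gamma=\frac1J\sum_{\nu,u}\big(\bar C_{\nu u}\bar C_{\nu u}^\top+\bar C_{\nu u}^\top\bar C_{\nu u}\big).$$
For a unit vector $y$, Assumption 1 and (5) give
$$\frac1\omega\le\mathbb E_t\big(\|C^\top y\|^2+\|Cy\|^2\big)\le\mathbb E_t\big(\langle C^\top y,\tilde C^\top y\rangle+\langle Cy,\tilde Cy\rangle\big)+\frac1{2\omega}.$$
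By the definition of $\tilde C$ and the Cauchy–Schwarz inequality,
$$\frac1{2\omega}\le\frac1J\sum_{\nu,u}\big(\langle\bar C_{\nu u}^\top y,D_{\nu u}^\top y\rangle+\langle\bar C_{\nu u}y,D_{\nu u}y\rangle\big)\lesssim(y^\top\Gamma y)^{1/2}.$$
Thus $\|\Gamma^{-1}\|\lesssim1$.

Let $P$ project onto the top $s$ left singular vectors of $\hat H$. Since $\Phi=H\Phi\Gamma^{-1}$, Lemma 5 and (8) give
$$\|(I-P)\Phi\|_F/\sqrt m\lesssim\sqrt{m/n}+m\sqrt J/n .$$
For two subspaces of equal dimension, orthonormal bases can be aligned to within $\sqrt2$ times this distance. Finally, the rows of $\Phi O$ lie in the ball of radius $\omega$, so projecting rows onto that ball cannot increase the error. ∎

### E. Proof of Lemma 4

Put $G=\hat\Phi^\top\Phi/m$. Then $\|G-O^\top\|\le\varrho$, $\|G\|\le\omega$, and
$$\mathbb E[Y\hat\phi_i\hat\phi_j^\top\mid t]=GC(t)G^\top .$$
There are $pL/\Delta$ basis functions, each bounded by $c\sqrt{L/\Delta}\le c\sqrt n$. By (7), every empirical coefficient has error $\lesssim n^{-1/2}$. Taylor's theorem bounds the approximation error, so
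$$\mathbb E_t\|\hat C-GCG^\top\|_F^2\lesssim\frac L{\Delta n}+\Delta^{2p}\lesssim\Big(\frac Ln\Big)^{\frac{2p}{2p+1}} .$$
Replacing $G$ by $O^\top$ costs $\lesssim\varrho$ and gives the first claim. For the second, write $X=(\Phi O)(O^\top CO)(\Phi O)^\top$ and replace the three factors one at a time. ∎

### F. Proof of Theorem 1

Choose, with sufficiently large constants and in this order,
$$h=1/\big\lceil(c_2\Lambda^{A_2})^{1/(p-r)}\big\rceil,\qquad\beta=\big(h^p/(c_3\Lambda^{A_3})\big)^{2q^2}.$$
Then $\beta^{-7}\le c\Lambda^{A\theta}$. Under (3), Lemma 1 applies, and its accuracy is at most $\epsilon=\omega^3h^p$.

Lemma 1 also gives the identity
$$C(t)=\sum_{a,b\in\mathcal A}\chi_aX_{ab}(t)\chi_b^\top .$$
In each session, replace every $X_{ab}$ by the track supplied by Lemma 2. The resulting $\tilde C$ is a combination of features with matrix coefficients of norm $\lesssim1$. Its uniform error is $\lesssim h^{p-r}$, with constants independent of $c_2$ and $A_2$. Our choice of $h$ therefore ensures (5) with $J=N$.

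By Lemmas 3 and 4, the first estimate $\hat C$ is within
$$\lesssim\sqrt{m/n}+m\sqrt N/n+(L/n)^{1/3}$$
of $O^\top CO$. This is at most $1/(4\omega^2)$ under (3), and entrywise clipping preserves the bound.

In Step 5, condition (5) thus holds with $J=1$ and coefficients $Oe_ae_b^\top O^\top$. Lemma 3 gives $\varrho\lesssim\sqrt{m/n}$, and Lemma 4 gives the loss bound. The failure probability is at most $cn^{-3}\le1/n$. The loss never exceeds $4\omega^6$, so the bound also holds in expectation.

The algorithm uses polynomially many averages and singular value decompositions. It considers at most $q^{2p}$ polynomials per window and family. In case (ii), it also considers at most $(c\omega^3/\beta)^{2q^2}$ measures per grid point. All these counts are polynomial in $n$. ∎

### G. Proof of Theorem 2

Split the nodes into $s$ nearly equal blocks of sizes $m_1,\dots,m_s$. For $i$ in block $a$, set $\phi_i^0=\sqrt{m/m_a}\,e_a$, so that $\|\phi_i^0\|^2\le2s$. All cores below have the form $f(t)I_s$. For these, $S=(\mathbb E_tf^2)I_d$, so Assumption 3(i) only requires $\mathbb E_tf^2\ge1/\omega$.

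*(a)* We use Assouad's lemma [24]. Suppose models are indexed by $z\in\{\pm1\}^k$, their squared distances are at least $\delta$ times the Hamming distance, and neighbors have Kullback–Leibler divergence at most 1. Then the minimax risk is at least a constant times $k\delta$. In our setting, the divergence is $\frac n2\|X-X'\|_2^2$.

First take $f=1$ and pair the nodes of block 1. Multiply the two rows of pair $l$ by $\sqrt{1+\alpha z_l}$ and $\sqrt{1-\alpha z_l}$, where $\alpha$ is a small multiple of $\min(1,\sqrt{m/n})$. This preserves (1). If $y,y'$ are two resulting vectors of multipliers on block 1, then
$$\|X-X'\|_2^2=2\big(1-\langle y,y'\rangle^2/m_1^2\big).$$
This lies between $\|y-y'\|^2/m_1$ and twice that value, so it is comparable to $\alpha^2/m$ times the Hamming distance. The risk is at least a constant times $\alpha^2$.

Next take $\Phi=\Phi^0$. Let $f$ equal 1 plus disjoint smooth bumps with signs $z_l$, each of width $\Delta$ and height a small multiple of $\Delta^p$. Each of the $L/\Delta$ signs contributes order $\Delta^{2p+1}/L\le1/n$ to the squared distance. The risk is at least a constant times $\Delta^{2p}$. In both constructions $1/2\le f\le3/2$, so Assumption 2 holds.

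*(b) and (c).* Take an XOR instance with $k=2a+b$. Read each tuple as a triple $(i,j,l)\in[v]^a\times[v]^a\times[v]^b$. Its noiseless label is $x_ix_jz_l$, where $x_i$ and $z_l$ are the corresponding products of coordinates of $\xi$.

For (b), draw $t$ uniformly from session $l$ and put $g=1$. For (c), draw $t$ uniformly from the $l$th unit interval. In that case, let $g$ repeat on every unit interval a fixed smooth bump, with values in $[0,1]$ and support in the interior.

Put $\gamma=g(t)\langle\phi_i^0,\phi_j^0\rangle/(2s)\in[0,1]$. From the observed label $y$ and an independent standard normal $Z$, form
$$Y=\gamma y+\sqrt{\tfrac34(1-\gamma^2)}\,Z .$$
In the planted case, $Y$ has conditional mean $\gamma x_ix_jz_l/2$ and conditional variance $3/4$. This is model (1)–(2) with $\phi_i=x_i\phi_i^0$ and $C(t)=z_lg(t)I_s/(4s)$. It satisfies Assumptions 1 and 3(i), and also Assumption 2 in part (b). Its squared norm $\|X\|_2^2$ is a known positive constant.

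Suppose a consistent estimator exists. Run it on $n$ transformed samples, clip its output to $[-1,1]$, and average $\hat X_{ij}(t)Y$ over $\lceil\log v\rceil$ further samples. The average converges in probability to $\|X\|_2^2$ in the planted case, and to zero for uniform labels. The test uses at most $v^{(1-\varepsilon)k/2}+\lceil\log v\rceil$ samples, contradicting Conjecture 1. ∎

### H. Proof of Corollary 1

Take $r>K$ large and $p=2r$, so that $\theta=2$. Put
$$\ell=\log n_0,\qquad\delta=n_0^{-2/(r+1-K)},\qquad\omega=n_0^{3/(r+1-K)} .$$
Write $g=(g_1,\dots,g_K)$. By Gaussian concentration on unit intervals and a union bound, with probability $1-o(1)$ we have $\|B\|_F\le\ell$ and $\sup_t\|g^{(k)}(t)\|\le\ell$ for all $k\le p$. This gives the upper bounds in Assumption 1.

For fixed $t$ and a unit vector $y$, the vector $(y^\top g^{(k)}(t))_{k\le r}$ has a fixed Gaussian law. It is nondegenerate because the spectral measure has a density. Its maximum norm is therefore at most $3\delta$ with probability $O(\delta^{r+1})$.

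A net of pairs $(t,y)$ with mesh $\delta/\ell$ has $O(L(\ell/\delta)^K)$ points, and $L\ell^K\delta^{r+1-K}\to0$. Hence, with probability $1-o(1)$,
$$\max_{k\le r}|y^\top g^{(k)}(t)|\ge\delta\quad\text{for all }t\text{ and all unit }y .$$
Since $\ell/\delta\le\omega$ eventually, Assumption 2 follows.

Let $\gamma=\mathbb E_tg_1^2$. If $\gamma<1/\ell$, then $g_1^2\le2/\ell$ on at least half of $\mathcal T$. By Markov's inequality, this has probability $O(\ell^{-1/2})$.

Now condition on $g$ with $\gamma\ge1/\ell$. The $k$th leading principal minor of $S$ is a homogeneous polynomial of degree $2k$ in $B$. It equals $\gamma^k$ when $B_1=I$ and the other slices vanish. Shifting $B$ does not change its top-degree part. By equivalence of norms on polynomials, its $L^2$ norm under the perturbation is at least a constant times $\gamma^k$.

The Carbery–Wright inequality [23] states that a nonzero polynomial $P$ of degree at most $k'$ in independent Gaussians satisfies $\Pr(|P|\le u\|P\|_{L^2})=O(k'u^{1/k'})$. Taking $u=1/\ell$, all leading minors are at least $\ell^{-O(d)}$ in magnitude with probability $1-o(1)$. Since $\|S\|\le\ell^4$, the corresponding smallest singular values are at least $\ell^{-O(d)}\ge1/\omega$. This is Assumption 3(i).

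For a unit vector $y$, applying $S^\top$ to the coordinates of $yy^\top$ gives
$$1/\omega\le\|\mathbb E_tC^\top yy^\top C\|_F\le\mathbb E_t\|C^\top y\|^2,$$
which completes Assumption 1.

The exponent $A$ does not depend on $r$. For $r$ large enough, (3) therefore follows from $n\ge n_0^{1+\varepsilon}$, and Theorem 1 bounds the loss by
$$c\Lambda^An^{1/(2p+1)}(m+L)/n\le n^{\varepsilon/4}(m+L)/n .\qquad∎$$

### I. Proof of Theorem 3

Index the observations by $a$, and put $l_a=\lfloor t_a\rfloor$. Given the design and $(x,z)$, the responses are independent. The law of response $a$ depends only on
$$u_a=x_{i_a}x_{j_a}z_{l_a},\qquad u_a'=x_{i_a}x_{j_a}z_{l_a+1}.$$
The conditional mean of a bounded function of at most $D$ responses is thus a multilinear polynomial in their variables $u_a,u_a'$. It is uncorrelated with $x_1x_2$ unless one of its monomials equals $x_1x_2$ identically. We bound the probability that any such monomial exists.

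Let $\mathcal S$ be the set of observations contributing exactly one of their two variables to the monomial, and let $k=|\mathcal S|\le D$. An observation contributing both gives the factor $z_{l_a}z_{l_a+1}$. Two conditions follow.

First, $\prod_{a\in\mathcal S}x_{i_a}x_{j_a}=x_1x_2$. So the $2k$ endpoints, together with the labels 1 and 2, can be split into pairs of equal labels. For a fixed $\mathcal S$, this has probability at most $(2k+1)!!\,m^{-(k+1)}$.

Second, the product of the $k$ variables $z_l$ contributed by $\mathcal S$ is a product of at most $D$ links $z_lz_{l+1}$. In particular, $k$ is even. Sort these $k$ indices and pair them consecutively. The links are independent modulo 2, so exactly the links inside the paired gaps must occur an odd number of times. Each gap therefore has length at most $D$, and $\mathcal S$ has a perfect matching with $|l_a-l_b|\le D+1$ on every pair. This has probability at most
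$$(k-1)!!\,\big((2D+3)/L\big)^{k/2}\le(5D^2/L)^{k/2}.$$

Endpoints and times are independent, and $\binom nk(2k+1)!!\le(2k+1)(2n)^k$. A union bound over $\mathcal S$ gives probability at most
$$\frac1m\sum_{k\ge2}(2k+1)\Big(\frac{2\sqrt5\,nD}{m\sqrt L}\Big)^k\le\frac1m\sum_{k\ge2}(2k+1)\,20^{-k/2}\le\frac1m .$$
Outside this event, every bounded function of at most $D$ responses is uncorrelated with the uniform sign $x_1x_2$. This is the claimed independence. The statement about polynomials follows by linearity.

For the algorithmic claim, the core on each unit interval is $\pm1$ or $\pm(1-2\rho)$. The function $|1-2\rho|+|\rho'|$ is bounded below on $[0,1]$. Hence Assumptions 1, 2 and 3(i) hold with $r=1$, $p=2$ and a constant $\omega$.

For $A'$ large enough, Theorem 1 shows that $\operatorname{sign}(\hat\Phi)$ agrees with $x$ or $-x$ on all but a vanishing fraction of nodes, with probability tending to one. Run the algorithm after a uniformly random relabeling of the nodes. By symmetry, nodes 1 and 2 are then both correct, up to the common sign, with probability tending to one. ∎
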